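# Preference Elicitation for Portfolio Choice When Answers Are Strategic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust decision models infer a set of plausible utility functions from a client's comparisons of hypothetical lotteries. We ask whether a client who knows that her answers determine her portfolio should answer truthfully. A questionnaire of bounded length is *honest* if no risk-averse client can gain anything from a false answer. We show that maximizing the worst-case certainty equivalent, when its solutions are unique, is honest only if the answers do not affect the decision. We then allow any decision rule and determine how many outcomes the compared lotteries need for honest questionnaires to approach the optimal expected utility. In a generic long-only problem with $M$ scenarios and no asset that is best for everyone, the number is exactly $M$. In an arbitrage-free market with short sales, a solvency constraint, and distinct log-optimal payoffs, it is the largest support size of an elementary zero-cost trade, provided payoffs may be rounded fairly. This number is two in a complete market. If every question contains a lottery below the threshold, a fixed loss remains however many questions are asked.

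*Keywords:* expected utility; robust optimization; preference elicitation; incentive compatibility

## 1. Introduction

Methods that turn a risk questionnaire into a decision rest on a premise that is seldom stated: the client has no reason to give anything but her true answers. The premise looks harmless, because the adviser works on her behalf. Yet the lotteries in the questionnaire are never played. What matters to her is the portfolio to which each answer leads.

Our starting point is the framework of Armbruster and Delage (2015). They collect the utility functions that agree with the client's lottery comparisons and maximize the smallest certainty equivalent over this set. Their elicitation schemes compare a sure amount with a two-outcome gamble, as in Becker et al. (1964). Later work has improved the choice of questions (Vayanos et al. 2020, Zhang et al. 2025) and proved that questions of this simple form can recover the utility function (Chen et al. 2026). In this literature an answer may be mistaken, but it is not chosen for its consequences.

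A small example shows what can go wrong. A client invests a fraction $x\in[0,1]$ in an asset that returns $2$ with probability $3/4$ and $-1$ otherwise. She is asked whether she prefers $0$ for sure or a gamble that pays $2$ with probability $2/3$ and $-1$ otherwise. If she chooses the sure amount, the robust decision is $x=0$. If she chooses the gamble, it is $x=1$, with a guaranteed certainty equivalent of $1/8$ (see Appendix A). A client with $u(y)=\min\{y,0.18y\}$ prefers the sure amount, but she values the asset at $1/9$. She therefore chooses the gamble. The adviser's set now excludes her utility function, and the reported guarantee is false.

Experimental economists have long known that adaptive questions invite manipulation (Harrison 1986). Their remedies pay the subject with lotteries designed for the purpose (Azrieli et al. 2018, Echenique and Prasad 2019), whereas an adviser has to deliver a good portfolio. It is also known that truthfulness makes the client's value a convex function of her type (Rochet 1987, Frongillo and Kash 2021). The boundary between two outcomes is then normal to their difference (Lambert and Shoham 2009, Baldwin and Klemperer 2019), a fact that Joswig et al. (2022) use to study how much neighboring allocations must differ. These results restrict the implementation of a given rule. They do not say whether some other rule, using many simple questions, could be truthful and nearly optimal. Fadel and Segal (2009) measure the cost of incentives in additional communication. We find a cost that no number of additional questions can pay.

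We make four contributions, which to our knowledge are new. All concern exact incentives and questionnaires of bounded length.

1. If the robust certainty equivalent problem has a unique solution after every consistent list of answers, then an honest questionnaire recommends what would have been recommended without any questions (Theorem 1). This holds for every type of lottery comparison.

2. In portfolio problems that satisfy a nondegeneracy condition, simple questions impose a fixed loss on every honest questionnaire (Theorem 2). The adviser may adapt, randomize, charge fees, and add noise. In particular, comparisons with a sure amount never suffice, even if the client is known to be prudent.

3. We construct honest questionnaires from elementary trades (Theorem 3) and obtain the exact number of outcomes that the lotteries need in two market models (Theorems 4 and 5). With $n$ assets, $M$ scenarios, and generic data, it is $M$ in a nontrivial long-only problem. It is $M-n+2$ in an arbitrage-free market with short sales, a solvency constraint, and fair rounding of payoffs.

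4. In the long-only problem with fair rounding, lotteries with $M$ outcomes give an honest questionnaire with loss $\epsilon$ and length polynomial in $n$ and $\log(M/\epsilon)$ (Theorem 6).

Section 2 sets up the model, and §3 gives the general results. We apply them to the two markets in §4. Section 5 treats the length of the questionnaire and the limits of the analysis, and §6 concludes.

## 2. Formulations

All outcomes lie in $I=[a,b]$. Let $\mathcal U^2$ be the set of continuous, strictly increasing, concave functions on $I$. Let $\mathcal U^3\subset\mathcal U^2$ contain the prudent ones, whose derivative exists and is convex on $(a,b)$. The client's utility is known to lie in $\mathcal U$, which may be either set unless we specify one.

There are $M$ scenarios $\xi_i$ with probabilities $p_i>0$. A decision $x$ in a compact convex set $\mathcal X$ pays $h(x,\xi)\in(a,b)$, which is continuous and concave in $x$. The full-information value is $V(u):=\max_x\mathbb E[u(h(x,\xi))]$. For a nonempty set $U$ of utilities, the *robust problem* maximizes

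$$\rho(x;U):=\inf_{u\in U}u^{-1}\big(\mathbb E[u(h(x,\xi))]\big).$$

Thus $\rho(x;U)\ge t$ if and only if $\mathbb E[u(h(x,\xi))]\ge u(t)$ for all $u\in U$.

A *question* $Q=(W,Y)$ is a pair of finitely supported lotteries. The client chooses the first (answer 1) or the second (answer 2). An answer is *truthful* if she weakly prefers the chosen lottery. A history $\eta$ is a list of questions and answers, and $U_\eta$ is the convex set of $u\in\mathcal U$ for which all these answers are truthful. The history is *consistent* if $U_\eta\neq\emptyset$.

A *questionnaire* asks at most $K$ questions, for some finite $K$. After each history it either draws a question from a distribution that may depend on the history, or stops and delivers a lottery $Z_\eta$. These rules are Borel measurable and known to the client, and we consider only questions that can be drawn. We require of the deliveries only that

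$$\mathbb E[u(Z_\eta)]\le V(u)\qquad\forall u\in\mathcal U. \tag{1}$$

This allows any feasible decision, a random choice among decisions, a fee, and added noise with conditional mean zero.

Write $\eta Qj$ for the history $\eta$ followed by question $Q$ and answer $j$. The best expected utility that the client can obtain from $\eta$ is

$$J_\eta(u):=\begin{cases}\mathbb E[u(Z_\eta)]&\text{if the questionnaire stops at }\eta,\\ \mathbb E_Q\big[\max\{J_{\eta Q1}(u),J_{\eta Q2}(u)\}\big]&\text{otherwise.}\end{cases}$$

Each $J_\eta$ is convex, positively homogeneous, and 1-Lipschitz in the supremum norm. The questionnaire is *honest* if truthful answers are always optimal:

$$u\in U_{\eta Qj}\quad\Longrightarrow\quad J_{\eta Qj}(u)=\max\{J_{\eta Q1}(u),J_{\eta Q2}(u)\}. \tag{2}$$

In that case a client with $u\in U_\eta$ obtains $J_\eta(u)$ by answering truthfully from $\eta$ on.

The *loss* of an honest questionnaire is the supremum of $V(u)-J_\varnothing(u)$ over the 1-Lipschitz members of $\mathcal U$. It is measured in money. For such $u$ the shortfall in certainty equivalent is at least the shortfall in expected utility, so our lower bounds apply to both.

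**Definition.** A decision problem has *threshold* $\kappa$ if both of the following hold.

(i) For every $\epsilon>0$, some honest questionnaire with loss at most $\epsilon$ asks only about lotteries with at most $\kappa$ outcomes.

(ii) There is an $\epsilon_0>0$ such that every honest questionnaire in which each question contains a lottery with fewer than $\kappa$ outcomes has loss at least $\epsilon_0$.

In (ii), the other lottery of each question is unrestricted, and $\epsilon_0$ does not depend on $K$.

## 3. Honest Questionnaires

We first keep the robust decision rule and allow any questions. We then allow any decision rule and restrict the questions.

### 3.1. Using the Robust Certainty Equivalent

**Theorem 1.** *Suppose that at every consistent terminal history $\eta$, the function $\rho(\cdot;U_\eta)$ has a unique maximizer $x_\eta$ and the questionnaire delivers $h(x_\eta,\xi)$. If the questionnaire is honest, then all the $x_\eta$ coincide and maximize $\rho(\cdot;\mathcal U)$.*

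Uniqueness is automatic when $h$ is strictly concave in $x$ (Appendix A). The idea of the proof is that the worst case among the clients who give the more favorable answer is one who nearly gave the other. The robust rule tailors its decision to this marginal client, who then cannot be indifferent between the two answers.

**Lemma 1.** *Let a convex set $U\subseteq\mathcal U^2$ be the union of nonempty sets $U_1,\dots,U_m$. Suppose that $x_j$ is the unique maximizer of $\rho(\cdot;U_j)$ and that every $u\in U_j$ weakly prefers $x_j$ to each of $x_1,\dots,x_m$. Then $x_1=\dots=x_m$, and this decision is the unique maximizer of $\rho(\cdot;U)$.*

*Proof.* Suppose that $x$ is the unique maximizer for two sets $U'$ and $U''$, with $\rho(x;U')\le\rho(x;U'')$. For $x'\ne x$,

$$\rho(x';U'\cup U'')\le\rho(x';U')<\rho(x;U')=\rho(x;U'\cup U'').$$

We may therefore merge sets that share a decision. It remains to rule out $m\ge2$ with distinct $x_j$.

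Number the sets so that $t:=\rho(x_m;U_m)$ is the largest of the values $\rho(x_j;U_j)$. Define the linear functions

$$f_j(u):=\mathbb E[u(h(x_j,\xi))]-u(t).$$

If $f_j(u)<f_m(u)$ for all $j<m$, then $u\in U_m$, so $f_m(u)\ge0$. The image of $U$ under $(f_m,f_1-f_m,\dots,f_{m-1}-f_m)$ is thus a convex set that misses the open negative orthant. Separation gives a nonzero $\lambda\ge0$ such that

$$\lambda_0f_m+\sum_{j=1}^{m-1}\lambda_j(f_j-f_m)\ge0\quad\text{on }U.$$

If only $\lambda_0$ is positive, then $\rho(x_m;U_1)\ge t\ge\rho(x_1;U_1)$. This contradicts the uniqueness of $x_1$.

Otherwise $\lambda_j>0$ for some $j\ge1$. On $U_m$ every term of the sum is nonpositive, so $f_j-f_m\ge-(\lambda_0/\lambda_j)f_m$ there. For small $\theta>0$ we get $(1-\theta)f_m+\theta f_j\ge0$ on $U_m$. Expected utility is concave in $x$, so $\rho((1-\theta)x_m+\theta x_j;U_m)\ge t$. This contradicts the uniqueness of $x_m$. ∎

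*Proof of Theorem 1.* We show by backward induction that, for every consistent $\eta$, the function $\rho(\cdot;U_\eta)$ has a unique maximizer and every consistent completion of $\eta$ delivers it. This holds at terminal histories.

Let $Q$ be asked at $\eta$. If only one answer is consistent, its set equals $U_\eta$ and there is nothing to prove. Otherwise, let $x_1$ and $x_2$ be the decisions that follow the two answers. A client with $u\in U_{\eta Q1}$ obtains $x_1$ by answering truthfully. She can obtain $x_2$ by imitating a member of $U_{\eta Q2}$, so by (2) she weakly prefers $x_1$. The same holds with the answers exchanged. By Lemma 1, $x_1=x_2$ is the unique maximizer for $U_\eta$, and hence it does not depend on $Q$. ∎

**Remark 1.** Replacing $u(t)$ with $t$ gives the same theorem for worst-case expected utility over a convex set of normalized utilities.

**Remark 2.** Lemma 1 also describes an adviser who anticipates strategic answers. Let the client send one of finitely many messages, as in Crawford and Sobel (1982), and let the adviser solve the robust problem for the set of utilities that send the observed message. If $h$ is strictly concave, then every equilibrium yields the no-information decision. With a Bayesian receiver and common interests, finite languages can be informative (Jäger et al. 2011).

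### 3.2. Using Simple Lotteries

From here on we consider portfolio problems, in which $h(x,\xi)=x\cdot\xi$ and the payoff vectors $y=(x\cdot\xi_i)_{i\le M}$ form a polytope $\mathcal Y\subset(a,b)^M$. For a face $F$ of $\mathcal Y$, let $L_F:=\operatorname{span}(F-F)$. A *trade* of $F$ is a nonzero $g\in L_F$, and its *size* is the number of its nonzero coordinates. A trade is *elementary* if no trade of $F$ has a support strictly contained in its own (Rockafellar 1984). Equivalently, the only trades supported within its support are its multiples.

Call $u\in C^3(I)$ *smooth* if $u'>0$ and $u''<0$ on $I$, and also $u'''>0$ when $\mathcal U=\mathcal U^3$. Smooth utilities belong to $\mathcal U$ and form an open convex subset of $C^3(I)$. A smooth $u$ has a unique optimal payoff vector $y$. This vector lies in the face $F(u)$ on which $y'\mapsto\sum_ip_iu'(y_i)y_i'$ is maximal. We call $u$ *regular* if $F(u)$ has positive dimension, $y$ lies in its relative interior, and the coordinates of $y$ are distinct.

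**Theorem 2.** *Let $u_0$ be regular, let $F=F(u_0)$, and let $k\ge1$. Suppose that either*

*(a) every trade of $F$ has size greater than $k$, or*

*(b) $\mathcal U=\mathcal U^2$ and some elementary trade of $F$ has size greater than $k$.*

*Then there is an $\epsilon_0>0$ such that every honest questionnaire in which each question contains a lottery with at most $k$ outcomes has loss at least $\epsilon_0$.*

Every trade of $F$ is orthogonal to a positive vector and so has size at least two. Condition (a) therefore always holds for $k=1$. As soon as one regular utility exists, comparisons with sure amounts cannot be both honest and arbitrarily accurate.

The proof compares the curvature of $J_\varnothing$ with that of $V$. Honesty allows $J_\varnothing$ to bend only across the hyperplanes defined by the questions, whereas $V$ bends in directions set by the trades. We separate the two with a linear differential inequality, which is preserved under uniform limits. The separating matrix plays the role of a dual certificate for factor width (Boman et al. 2005).

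**Lemma 2.** *Let $u_s=u_0+\sum_{j=1}^ds_j\phi_j$ belong to $\mathcal U$ for all $s$ in an open ball $B\subset\mathbb R^d$. Associate with each question the vector $z$ given by $z_j=\mathbb E[\phi_j(W)]-\mathbb E[\phi_j(Y)]$. Let $A$ be a symmetric matrix with $z^TAz\ge0$ for every question of an honest questionnaire, and let $\mathcal D:=\sum_{j,l}A_{jl}\partial_j\partial_l$. Then $w(s):=J_\varnothing(u_s)$ satisfies*

$$\int w\,\mathcal D\chi\,ds\ge0\qquad\text{for all nonnegative }\chi\in C_c^\infty(B). \tag{3}$$

*Proof.* Say that a function satisfies (3) *on* an open set $O$ if the inequality holds for all nonnegative $\chi\in C_c^\infty(O)$. Put $w_\eta(s):=J_\eta(u_s)$. We show by backward induction that $w_\eta$ satisfies (3) on every open $O\subseteq B$ with $u_s\in U_\eta$ for all $s\in O$.

At a terminal history $w_\eta$ is affine, so the integral vanishes. At any other history, by Fubini's theorem, it suffices to fix $Q$ and treat the convex Lipschitz function $f:=\max\{w_{\eta Q1},w_{\eta Q2}\}$. Let

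$$q(s):=\mathbb E[u_s(W)]-\mathbb E[u_s(Y)]=q(0)+z\cdot s.$$

By (2), $f=w_{\eta Q1}$ on $O\cap\{q\ge0\}$ and $f=w_{\eta Q2}$ on $O\cap\{q\le0\}$. If $z=0$, one of these sets is $O$, and the induction hypothesis applies. If $z\ne0$, it shows that $f$ satisfies (3) on $O\setminus\{q=0\}$.

To cross the hyperplane, rotate and translate the coordinates so that it becomes $\{s_1=0\}$. In the new coordinates $A_{11}=z^TAz/|z|^2\ge0$. Take a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$. Given $\chi$, set $\chi_\tau(s):=\chi(s)\zeta(s_1/\tau)$. The function $\chi-\chi_\tau$ is nonnegative and supported off the hyperplane, so

$$\int f\,\mathcal D\chi\ \ge\ \int f\,\mathcal D\chi_\tau=A_{11}\int f\,\partial_1^2\chi_\tau+\sum_{(j,l)\ne(1,1)}A_{jl}\int f\,\partial_j\partial_l\chi_\tau .$$

The first term is nonnegative because $f$ is convex. In each other term we may assume $l\ge2$, and integration by parts gives

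$$\int f\,\partial_j\partial_l\chi_\tau=-\int(\partial_jf)\,\zeta(s_1/\tau)\,\partial_l\chi=O(\tau),$$

since $\partial_jf$ is bounded. Letting $\tau\to0$ completes the induction. ∎

*Proof of Theorem 2.* Let $y$ be the optimal payoff vector of $u_0$, and choose disjoint open intervals $I_i\subset I$ with $y_i\in I_i$. For each $i$, take nonnegative $C^\infty$ functions $\phi_{i+}$ and $\phi_{i-}$, supported in $I_i$, with $\phi_{i\pm}'(y_i)=\pm1/p_i$. We apply Lemma 2 to these $2M$ functions and write $z=(z_+,z_-)\in\mathbb R^M\times\mathbb R^M$.

*The questions.* A lottery with at most $k$ outcomes meets at most $k$ of the intervals. For every other $i$, both $z_{i+}$ and $z_{i-}$ come from the other lottery alone, so $z_{i+}z_{i-}\ge0$. Every question therefore has its vector in the closed cone

$$\Gamma:=\{z:\ z_{i+}z_{i-}<0\text{ for at most }k\text{ indices }i\}.$$

In case (a), let $G:=L_F$. In case (b), let $G$ be the line spanned by an elementary trade of size greater than $k$. The subspace $T:=\{(g,-g):g\in G\}$ meets $\Gamma$ only at the origin. Hence $c:=\min\{\operatorname{dist}(z,T)^2:z\in\Gamma,\ |z|=1\}$ is positive. Define $A$ by

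$$z^TAz=\operatorname{dist}(z,T)^2-c|z|^2 .$$

This form is nonnegative on $\Gamma$ and negative on $T\setminus\{0\}$.

*The optimal value.* Let $v(s):=V(u_s)$. Let $g^1,\dots,g^m$ be a basis of $L_F$ that is orthonormal for the inner product $\sum_ip_i|u_0''(y_i)|g_ig_i'$. Appendix B shows that $v$ is $C^2$ near zero and that

$$\nabla^2v(0)=\sum_{l=1}^mz^l(z^l)^T,\qquad z^l:=(g^l,-g^l). \tag{4}$$

Thus $\mathcal Dv(0)=\sum_l(z^l)^TAz^l$. In case (a) every $z^l$ lies in $T$, so $\mathcal Dv(0)<0$.

In case (b), let $S$ be the support of the elementary trade. We replace $u_0$ with a smooth utility that has the same first derivative at every $y_i$, the same second derivative at $y_i$ for $i\in S$, and second derivative $-R$ at the other $y_i$. Such a utility exists because a negative function can be given arbitrary negative values at the $y_i$ while keeping its integrals between them and out to the endpoints. The new utility is regular, with the same $y$ and $F$.

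Choose $g^1\in G$; it does not depend on $R$. As $R\to\infty$, the other basis vectors stay bounded, and their coordinates outside $S$ tend to zero. Any limit point of one of them is supported in $S$ and is thus a multiple of $g^1$. It is also orthogonal to $g^1$, a condition that involves only the weights on $S$. So it is zero. Consequently $\mathcal Dv(0)\to-c|z^1|^2$, and we fix an $R$ for which $\mathcal Dv(0)<0$.

*The gap.* Choose a ball $B$ around zero on which $u_s$ is smooth and $\Lambda$-Lipschitz, $v$ is $C^2$, and $\mathcal Dv<0$. Fix a nonnegative $\chi\in C_c^\infty(B)$ that is not identically zero. If the questionnaire has loss $\epsilon$, then (1) and the definition of loss give $0\le v-w\le\Lambda\epsilon$ on $B$. By Lemma 2,

$$0\le\int w\,\mathcal D\chi\le\int\chi\,\mathcal Dv+\Lambda\epsilon\int|\mathcal D\chi| .$$

Therefore $\epsilon\ge\epsilon_0:=-\int\chi\,\mathcal Dv\big/\big(\Lambda\int|\mathcal D\chi|\big)>0$. Nothing in $\epsilon_0$ depends on the questionnaire. ∎

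**Remark 3.** In case (a), the proof uses only utilities in an arbitrarily small $C^3$ neighborhood of $u_0$. The obstruction does not come from kinks or from extreme risk aversion.

### 3.3. Using Elementary Trades

Divide $I$ into $N$ intervals of length $\delta=(b-a)/N$. *Fair rounding* replaces a payoff with one of the two adjacent grid points, at random and without changing its mean. A rounded payoff vector $y$ has expected utility

$$f_u(y):=\sum_ip_i\hat u(y_i),$$

where $\hat u$ is the piecewise linear interpolant of $u$ on the grid. Concavity gives $\hat u\le u$, so rounded portfolios satisfy (1). If $u$ is 1-Lipschitz, its slopes lie in $[0,1]$, and so $\hat u\ge u-\delta/4$.

**Theorem 3.** *Suppose that every elementary trade of every face of $\mathcal Y$ has size at most $\kappa$. For each $N$ there is a deterministic, nonadaptive, honest questionnaire with loss at most $\delta/4$ whose questions involve only lotteries with at most $\kappa$ outcomes. At each consistent terminal history $\eta$, it delivers a fairly rounded portfolio that maximizes $f_u$ for every $u\in U_\eta$.*

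The questions ask whether the client wants to make each elementary trade at each position on the grid. That elementary directions suffice to test the optimality of a separable concave function is a basic principle of monotropic programming (Rockafellar 1984).

*Proof.* Given a grid box $\prod_i[l_i,l_i+\delta]$ and a vector $g\ne0$, form a question as follows. Draw $i$ with probability proportional to $p_i|g_i|$. If $g_i>0$, then $W$ pays $l_i+\delta$ and $Y$ pays $l_i$. If $g_i<0$, exchange the two payments. Each lottery has at most $|\operatorname{supp}g|$ outcomes, and $\mathbb E[u(W)]-\mathbb E[u(Y)]$ is a positive multiple of

$$\sum_ip_ig_i\,\frac{u(l_i+\delta)-u(l_i)}{\delta}. \tag{5}$$

A *cell* is a nonempty intersection of $\mathcal Y$ with a grid box. The cells and their faces form a polyhedral complex, and $f_u$ is affine on each cell. For every edge $[y,y']$ of every cell, ask the question for that box and $g=y'-y$. Expression (5) then equals $f_u(y')-f_u(y)$.

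Let $F$ be the smallest face of $\mathcal Y$ that contains the midpoint of such an edge, and let $S$ index the box constraints that are tight there. The direction space of the edge is $\{g'\in L_F:g'_i=0\ \forall i\in S\}$, and it is one-dimensional. So $g$ is elementary, and both lotteries have at most $\kappa$ outcomes.

After an inconsistent list of answers, deliver any rounded portfolio. After a consistent list $\eta$, consider the convex set of vectors of grid values of the members of $U_\eta$. Choose $\bar u\in U_\eta$ whose vector lies in the relative interior of this set. Deliver, with rounding, a vertex $y$ of the complex that maximizes $f_{\bar u}$.

For each edge $[y,y']$, the linear function $u\mapsto f_u(y)-f_u(y')$ is either nonnegative or nonpositive throughout $U_\eta$, because the corresponding question was answered. It is nonnegative at $\bar u$. If it is nonpositive throughout, it vanishes at a relative interior point and hence vanishes identically. So no edge at $y$ improves $f_u$ for any $u\in U_\eta$. It follows that $y$ maximizes $f_u$ on every cell that contains $y$, and by concavity on all of $\mathcal Y$.

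Every delivery is a rounded portfolio, and truthful answers obtain the best one. This proves (2). Finally, $\max_{\mathcal Y}f_u\ge V(u)-\delta/4$ when $u$ is 1-Lipschitz. ∎

**Remark 4.** The delivered portfolio is best for every consistent utility, so it solves the robust problem for the rounded payoffs. The proof of Theorem 1 applies to rounded payoffs as well. Unless the recommendation is constant, some of these robust problems must therefore have several solutions, and the construction selects among them in a way that preserves honesty.

## 4. Portfolio Study

The bounds of §3 match in two standard markets. Let $r^1,\dots,r^n\in\mathbb R^M$ be the vectors of scenario returns of $n\ge2$ assets.

### 4.1. Long Positions Only

Armbruster and Delage (2015) exclude short positions, so that $\mathcal Y=\operatorname{conv}\{r^1,\dots,r^n\}$. The assumptions of the next theorem hold for almost all return data once the assets are suitably numbered.

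**Theorem 4.** *Let $\mathcal U$ be $\mathcal U^2$ or $\mathcal U^3$. Suppose that asset 1 has strictly the largest mean, that its $M$ returns are distinct, and that $r^j_i\ne r^1_i$ for all $j\ne1$ and all $i$. Then either asset 1 is optimal for every $u\in\mathcal U$, or the long-only problem has threshold $M$.*

*Proof.* Suppose that asset 1 is not always optimal. Appendix C constructs a regular utility whose face is an edge $[r^1,r^j]$. Every trade of this edge has size $M$, so Theorem 2(a) applies with $k=M-1$. Theorem 3 applies with $\kappa=M$. ∎

Some questions must therefore be as complicated as a comparison of two actual portfolios. Rounding is not needed to reach this threshold: a knockout tournament among the members of a fine finite net of portfolios is honest and has small loss.

### 4.2. Short Sales

Now let the $r^j$ be positive gross returns, and let $L:=\operatorname{span}\{r^j-r^1\}\ne\{0\}$ be the space of zero-cost trades. We allow every portfolio that leaves the client solvent:

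$$\mathcal Y=\{y\in r^1+L:\ y\ge0\}.$$

We assume that there is no arbitrage, that is, $L\cap\mathbb R^M_+=\{0\}$. Then $\mathcal Y$ is a polytope with $L_{\mathcal Y}=L$, and we take $I$ large enough to contain its payoffs in the interior.

**Theorem 5.** *Let $\mathcal U=\mathcal U^2$, and suppose that the log-optimal portfolio in this market has $M$ distinct payoffs. Then the threshold is the largest size $\kappa$ of an elementary trade in $L$. If all elementary trades in $L$ have the same size, the same holds for $\mathcal U=\mathcal U^3$.*

*Proof.* The direction space of each face has the form $\{g\in L:g_i=0\ \forall i\in S\}$. Its elementary trades are elementary in $L$, so Theorem 3 applies.

The log-optimal payoff vector $y$ is positive, so it lies in the relative interior of $\mathcal Y$, and $(p_i/y_i)_i$ is orthogonal to $L$. Let $u_0$ equal the logarithm above $\min_iy_i/2$ and equal its cubic Taylor polynomial at that point below it. Then $u_0'>0$, $u_0''<0$, and $u_0'''>0$ on $I$, and $u_0$ is regular with $F(u_0)=\mathcal Y$. Apply Theorem 2(b) with $k=\kappa-1$.

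The support of every trade contains that of an elementary trade. If all elementary trades have size $\kappa$, Theorem 2(a) therefore applies, and it covers $\mathcal U^3$. ∎

Suppose that $n\le M$ and that the market is in general position, so that $\dim L=n-1$ and no trade vanishes in more than $n-2$ scenarios. Then every elementary trade has size $M-n+2$. Each additional asset removes one outcome from the lotteries that the adviser needs. Table 1 summarizes the results.

**Table 1. Thresholds Under the Assumptions of Theorems 4 and 5**

| Market | Threshold | Value for $M=50$ |
|---|---|---|
| Long positions only, no universally best asset | $M$ | 50 |
| Short sales, general position | $M-n+2$ | 42 when $n=10$ |
| Short sales, complete market | 2 | 2 |

*Note.* The experiments of Armbruster and Delage (2015) use $n=10$ and $M=50$.

If truthful answers can be taken for granted, a sure amount and a two-outcome gamble suffice in all three markets, since bisection recovers the normalized utility on any grid to any precision. The thresholds are entirely a cost of incentives.

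## 5. Extensions

### 5.1. Shortening the Questionnaire

The questionnaire of Theorem 3 can be exponentially long. In the long-only problem, adaptivity removes this defect without enlarging the lotteries beyond $M$ outcomes.

**Theorem 6.** *For every long-only problem and every $N\ge2$, there is a deterministic honest questionnaire that delivers fairly rounded portfolios, has loss at most $(b-a)/(4N)$, and asks $O(n^7\log n\,\log^2(MN))$ questions about lotteries with at most $M$ outcomes.*

The proof is in Appendix D. The bound concerns the number of questions, not the adviser's computation time, and we have not optimized its exponent.

### 5.2. Almost Honest Questionnaires

Our lower bounds have three limits. First, they concern exact honesty. By (1), a client can never gain more by lying than she falls short of $V(u)$ by telling the truth. An accurate questionnaire is therefore almost honest, and the loss in Theorem 2 disappears if clients ignore sufficiently small gains.

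Second, we assume that the length is bounded and that the client sees each question before deciding how to answer it. We make no claim about procedures without these properties.

Third, the constant $\epsilon_0$ may be small. Every lottery in Theorem 3 is supported on $N+1$ grid points, so lotteries with $k\ge2$ outcomes achieve loss $(b-a)/(4(k-1))$ in every portfolio problem. We do not know the sharp worst-case dependence on $k$.

## 6. Conclusion

A client and a robust adviser want the same thing, yet truthful answers need not serve the client. When its solutions are unique, the robust certainty equivalent rule is honest only if it makes no use of the answers. In nondegenerate portfolio problems, no other rule makes comparisons with sure amounts both honest and arbitrarily accurate. In the two markets that we solved, the lotteries must have as many outcomes as the largest elementary trade has scenarios. It remains to determine the threshold for general polyhedral constraints, the exact loss below the threshold, and the shortest honest questionnaires at the threshold when short sales are allowed.

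## Appendix A. The Example and Uniqueness Under Strict Concavity

*The example.* Normalize $u(0)=0$ and $u(-1)=-1$. Choosing the gamble asserts that $u(2)\ge1/2$. The asset then has expected utility at least $1/8$, and $u(1/8)\le1/8$ by concavity. So $x=1$ guarantees $1/8$. The consistent utility $\min\{y,\,1/10+y/5\}$ has an expected utility that increases strictly in $x$, with certainty equivalent $1/8$ at $x=1$. Hence $x=1$ is the unique robust decision.

Choosing the sure amount is consistent with $\min\{y,y/10\}$, which gives every $x>0$ a negative certainty equivalent. The robust decision is then $x=0$. Finally, $\min\{y,0.18y\}$ gives the gamble expected utility $0.24-1/3<0$. It gives the asset expected utility $0.02$, which corresponds to a certainty equivalent of $1/9$.

*Uniqueness.* Let $h(\cdot,\xi_i)$ be strictly concave for each $i$, and suppose that $x\ne x'$ both maximize $\rho(\cdot;U)$ with value $t\in(a,b)$. The payoff $X:=(h(x,\xi)+h(x',\xi))/2$ satisfies $\mathbb E[u(X)]\ge u(t)$ for all $u\in U$. The midpoint of $x$ and $x'$ pays at least $X+\beta$ for some $\beta>0$.

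If $X\ge t$ in every scenario, the midpoint guarantees $t+\beta$. Otherwise $X_i<t$ for some $i$. Reduce $\beta$ until $X_i+\beta\le t$ and $t+\beta\le b$. For each $u\in U$, the midpoint then has expected utility at least

$$u(t)+p_i\big(u(X_i+\beta)-u(X_i)\big)\ge u(t+p_i\beta),$$

by concavity. Both cases contradict the optimality of $t$. ∎

## Appendix B. Proof of Equation (4)

Consider the following equations in the unknown $y(s)\in y+L_F$:

$$\sum_ip_i\,u_s'(y_i(s))\,g_i=0\qquad\forall g\in L_F. \tag{6}$$

They hold at $s=0$ with $y(0)=y$. Their Jacobian with respect to the unknown is negative definite, so the implicit function theorem gives a $C^1$ solution near zero. For small $s$, the point $y(s)$ stays in the relative interior of $F$.

By (6), the linear functional with coefficients $p_iu_s'(y_i(s))$ is constant on $F$. At $s=0$ it is strictly smaller at every vertex of $\mathcal Y$ outside $F$, and by continuity this remains true for small $s$. Thus $y(s)$ maximizes it over $\mathcal Y$, and by concavity $y(s)$ is optimal for $u_s$.

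Differentiating $v(s)=\sum_ip_iu_s(y_i(s))$ and using (6) gives $\partial_jv(s)=\sum_ip_i\phi_j(y_i(s))$, where $j$ runs over the $2M$ perturbations. Hence $v$ is $C^2$. Our choice of the $\phi_j$ gives $\sum_ip_i\phi_j'(y_i)g_i^l=z_j^l$. Differentiating (6) at zero with $g=g^l$ then yields

$$\sum_ip_i|u_0''(y_i)|\,\partial_jy_i(0)\,g_i^l=z_j^l,\qquad\text{so}\qquad\partial_jy(0)=\sum_lz_j^l\,g^l .$$

It follows that $\partial_{j'}\partial_jv(0)=\sum_ip_i\phi_j'(y_i)\,\partial_{j'}y_i(0)=\sum_lz_j^lz_{j'}^l$. ∎

## Appendix C. A Regular Utility for Theorem 4

Suppose that $r^1$ is not optimal for some $u\in\mathcal U$. The Bernstein polynomials of $u$ converge uniformly and preserve monotonicity, concavity, and convexity of the derivative. Adding a small positive multiple of $-e^{-y}$ to one of them gives a smooth utility for which $r^1$ is still not optimal.

For smooth $u$, let $\pi(u):=(p_iu'(r_i^1))_i$, and let $\Pi$ be the set of these vectors. Since the $r_i^1$ are distinct, there are $C^\infty$ functions $\psi_i$ with disjoint supports and $\psi_i'=1$ near $r_i^1$. Perturbing by these functions shows that the convex set $\Pi$ is open.

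The vector $r^1$ is optimal for a smooth $u$ exactly when $\pi(u)$ lies in the normal cone

$$C:=\{\pi:\ \pi\cdot(r^j-r^1)\le0\ \ \forall j\}.$$

So $\Pi$ meets the complement of $C$. It also meets the interior of $C$: take $u(y)=-e^{-\gamma y}/\gamma$ with small $\gamma>0$, and use the fact that asset 1 has strictly the largest mean. Hence $\Pi$ meets the boundary of $C$. The relative interiors of the facets are dense in this boundary, so some $\pi(u)$ lies in one of them. The face of $\mathcal Y$ on which this $\pi(u)$ is maximal is an edge $[r^1,r^j]$.

For small $\theta>0$, set

$$y:=r^1+\theta(r^j-r^1),\qquad u_0:=u+\sum_i\big(u'(r_i^1)-u'(y_i)\big)\psi_i .$$

The coefficients are $O(\theta)$, so $u_0$ is smooth, and $(p_iu_0'(y_i))_i=\pi(u)$. Thus $y$ is optimal for $u_0$ and lies in the relative interior of $F(u_0)=[r^1,r^j]$. Its coordinates are distinct, so $u_0$ is regular. ∎

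## Appendix D. Proof of Theorem 6

We use two known results.

- Every finite set $S$ in a space of dimension less than $n$ has a *centerpoint* in its convex hull. Each closed halfspace that contains this point contains at least $|S|/n$ members of $S$ (Rado 1946). See Basu and Oertel (2017) for its use in optimization.
- For every finite $H\subset\mathbb R^d$, a deterministic decision tree finds the signs of $\gamma\cdot g$ for all $g\in H$, for any unknown $\gamma\in\mathbb R^d$, using $O(d^4\log d\,\log|H|)$ sign queries on linear functions of $\gamma$ (Kane et al. 2018, Theorem 1.1).

Let $\sigma\in\mathbb R^N$ be the vector of slopes of $\hat u$. It determines $f_u$ up to a constant, and we write $f_\sigma$ for this function. It lies in the closure of the open cone $O_0:=\{\sigma_1>\dots>\sigma_N>0\}$.

*A search with sign queries.* Let $S_0$ be the set of vertices of the complex in §3.3. Each vertex is determined by one of at most $2^n$ faces of $\mathcal Y$ and fewer than $n$ grid hyperplanes. So $\log|S_0|=O(n\log(MN))$.

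For each $S\subseteq S_0$ with $|S|\ge2$, fix a point $c(S)$: a centerpoint if $|S|\ge2n$, and the midpoint of two members otherwise. Fix a linear functional $\ell$ that is injective on the finite set consisting of $S_0$ and all the points $c(S)$.

Let $\sigma\in O_0$, and start with $S=S_0$. While $|S|\ge2$, put $c=c(S)$ and choose a grid box that contains $c$. The gradient $\gamma$ of $f_\sigma$ on this box is a supergradient at $c$. Find the signs of $\gamma\cdot(y-c)$ for all $y\in S$ by running the decision tree in $L_{\mathcal Y}$. Each query asks for the sign of an expression of the form (5). Delete $y$ from $S$ if

$$\gamma\cdot(y-c)<0,\qquad\text{or}\qquad\gamma\cdot(y-c)=0\ \text{ and }\ \ell\cdot(y-c)<0 .$$

The maximizers of $f_\sigma$ form a union of faces of cells, so one of them with the largest value of $\ell$ is a vertex $y^*$. The supergradient inequality gives $\gamma\cdot(y^*-c)\ge0$. If equality holds, then $c$ is also a maximizer, and $\ell\cdot(y^*-c)\ge0$. Hence $y^*$ is never deleted.

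For small $\tau>0$, the deleted points are exactly the $y\ne c$ in $S$ with $(\gamma+\tau\ell)\cdot(y-c)\le0$. If $|S|\ge2n$, there are at least $|S|/n-1\ge|S|/(2n)$ of them. Otherwise, one of the two points whose midpoint is $c$ is deleted. The search therefore ends at $y^*$ after $O(n^2\log(MN))$ rounds, each with $O(n^5\log n\,\log(MN))$ queries.

*From sign queries to questions.* A client does not report indifference, so we simulate the search while maintaining a nonempty open convex set $O$, initially $O_0$. Each query is a linear function $q(\sigma)$. If its sign is constant on $O$, use that sign without asking. Otherwise ask the question associated with (5), treat the answer as a strict sign, and intersect $O$ with the corresponding open halfspace. At the end, deliver the remaining vertex with fair rounding.

The simulated signs are correct for every $\sigma$ in the final set $O$. So the delivered vertex maximizes $f_\sigma$ for all $\sigma\in O$, and by continuity for all $\sigma\in\overline O$. Whenever $O\cap\{q>0\}$ is nonempty, its closure is $\overline O\cap\{q\ge0\}$. The slopes of a truthful client thus remain in $\overline O$ throughout. She receives her best rounded portfolio, and honesty and the bound on the loss follow as in Theorem 3. ∎
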